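# A short proof of the record distribution for hesitant adaptive search with power-law improvement

Claude

*Autonomous unpublished manuscript*

**Abstract** The decision to stop or restart a stochastic global optimization method can be based on how many improving points, or records, a run has produced. Zabinsky, Bulger and Khompatraporn built such a strategy on a model called Hesitant Adaptive Search with Power-Law Improvement Distribution (HASPLID). Their main result is the joint distribution of the number of records and the best value after a fixed number of iterates. We give a short proof of it in its original generality, namely for any continuous range distribution and positive model parameters. After a change of scale, a hesitation and an improvement alter the density of the current value in the same way, up to a constant factor. The formula follows by multiplying these factors, and the only integral to be evaluated is an instance of the power rule.

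**Keywords** Hesitant adaptive search · Records · Stirling numbers · Stopping criteria

## 1 Introduction

A stochastic search for a global minimum usually improves often at first and rarely later. Its user must judge when a run is no longer worth continuing. The number of improvements is easy to observe, so it is natural to ask how this number is distributed and how it relates to the best value found.

Such questions can be answered exactly for idealized searches. Zabinsky and Smith [11] analyzed pure adaptive search, which improves at every step. Bulger and Wood [2] allowed the search to hesitate, and Wood et al. [9] found the distribution of the resulting running time. Zabinsky, Bulger and Khompatraporn [10] introduced the two-parameter model HASPLID and derived a multistart strategy from it, which Rele et al. [7] later adapted to gradient-based searches. The main result of [10], Proposition 4 there, gives the joint distribution of the record count and the best value in terms of Stirling numbers. Its proof verifies the formula by an induction with three cases, an integration by parts and the Stirling recurrence.

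Closely related work appears in the theory of records and random permutations. Rényi [8] showed that the record indicators of an independent sample from a continuous distribution are independent. Majumdar et al. [5] recently used generating functions to compute the joint law of the record count and the extreme value of such a sample. Kerov and Tsilevich [4] and Najnudel and Pitman [6] studied a dependent sequence whose running extreme is HASPLID on a different scale. The argument in [6] changes measure to an independent sample and then applies the classical theory. It provides the shortest earlier route to the formula that we know of.

In this paper, we prove the formula directly, with no auxiliary sample and no results on records or order statistics. We fix the steps at which the search improves and follow the density of the current value. At every step this density gains one factor of the hesitation probability, *whether or not the search hesitates*. An improvement contributes an additional constant, and nothing else has to be tracked.

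Sections 2 and 3 set out the problem and the model. Section 4 contains the proofs. It also recovers Propositions 2, 3 and 5–7 of [10], the last for record counts fixed in advance, and it keeps the numbering of that paper. Section 5 compares the argument with the earlier ones.

## 2 Optimization problem

Let $f$ be a measurable real function, to be minimized over a probability space $(S,\mathcal S,\mu)$. Its *range distribution* is $\rho=\mu\circ f^{-1}$, with cumulative distribution function (CDF)

$$p(y)=\mu(\{x: f(x)\le y\}).$$

As in [10], we assume only that $p$ is continuous. It need not be strictly increasing, and $\rho$ need not have a density. For $\epsilon\in(0,1)$, the *target region* consists of the points $x$ with $p(f(x))\le\epsilon$.

## 3 Hesitant adaptive search with power-law improvement

The model of [10] has parameters $\alpha\in[0,1]$ and $\lambda>0$. Positivity of $\lambda$ is needed for $p^\lambda$ to be a CDF. The objective values $Y_0\ge Y_1\ge\cdots$ are generated as follows.

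> **HASPLID**$(\alpha,\lambda;\rho)$
>
> *Start.* Draw $Y_0$ from the CDF $p(y)^\lambda$.
>
> *Step $n=1,2,\ldots$* With probability $p(Y_{n-1})^\alpha$, *improve*: draw $Y_n$ from the CDF $\min\{1,(p(y)/p(Y_{n-1}))^\lambda\}$. Otherwise, *hesitate*: put $Y_n=Y_{n-1}$.

The *records* are $Y_0$ and those $Y_n$ with $Y_n<Y_{n-1}$. The $j$th record is written $Y_{(j)}$. We put

$$a=\alpha/\lambda\qquad\text{and, when }\alpha>0,\qquad \zeta=\lambda/\alpha .$$

## 4 Records of HASPLID

We begin by moving the process to the unit interval.

**Proposition 1** *Let $T_n=p(Y_n)^\lambda$. Then $T_0$ is uniform on $(0,1)$. Given the past, step $n$ improves with probability $T_{n-1}^a$, and in that case $T_n$ is uniform on $(0,T_{n-1})$. Almost surely, every improvement is a record. For each fixed $y$, almost surely, $Y_n\le y$ if and only if $T_n\le p(y)^\lambda$.*

*Proof* A continuous CDF, evaluated at a draw from that CDF, is uniform on $(0,1)$. Hence $T_0$ is uniform, and so is $T_n/T_{n-1}$, given the past and an improvement at step $n$. In particular, an improvement almost surely gives $0<T_n<T_{n-1}$, and so is a record. Its probability is $p(Y_{n-1})^\alpha=T_{n-1}^a$. Since $p$ is monotone, the two inequalities in the last assertion can disagree only if $T_n=p(y)^\lambda$, and a uniform draw hits this value with probability zero. □

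Say that $T_n$ has *density $g$ on the event $E$* if $P[E,\ T_n\in B]=\int_B g(t)\,\mathrm dt$ for all Borel sets $B\subseteq(0,1)$. Suppose that $E$ is determined before step $n$ and that $T_{n-1}$ has density $g$ on $E$. Then $T_n$ has density

$$(1-t^a)\,g(t)\qquad\text{on } E\cap\{\text{step } n \text{ hesitates}\}, \tag{1}$$

$$\int_t^1 u^{a-1}g(u)\,\mathrm du\qquad\text{on } E\cap\{\text{step } n \text{ improves}\}. \tag{2}$$

Indeed, the process stays at $t$ with probability $1-t^a$. From $u$ it improves with probability $u^a$, and then lands at $t<u$ with density $1/u$.

The next two propositions concern the record values alone. They are not used in the proof of the main result.

**Proposition 2** *If $p(y)>0$, the number $N(y)$ of records exceeding $y$ has the Poisson distribution with mean $-\lambda\ln p(y)$.*

*Proof* The improvement probability is positive and stays constant while the search hesitates, so there are almost surely infinitely many records. Their transformed values $T_{(j)}=p(Y_{(j)})^\lambda$ form the process of Proposition 1 with $a=0$. By repeated use of (2) with $a=0$, the density of $T_{(j)}$ is $g_j(t)=(-\ln t)^{j-1}/(j-1)!$. Now put $t=p(y)^\lambda$. Then $P[N(y)=0]=t$, and for $j\ge1$,

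$$P[N(y)=j]=P[T_{(j)}>t\ge T_{(j+1)}]=\int_t^1 \frac tu\,g_j(u)\,\mathrm du=t\,\frac{(-\ln t)^j}{j!}.$$

□

**Proposition 3** *Let $G(j,x)=1-e^{-x}\sum_{i=0}^{j-1}x^i/i!$. If $p(y)>0$, then $P[Y_{(j)}>y]=G(j,-\lambda\ln p(y))$.*

*Proof* This is the Poisson tail $P[N(y)\ge j]$. □

We now come to the main result. The unsigned Stirling numbers of the first kind [1, 24.1.3] are defined by

$$x(x+1)\cdots(x+k-1)=\sum_{j=1}^k|s(k,j)|\,x^j. \tag{3}$$

For $1\le j\le k$, let $\Theta_{j,k}(y)$ be the probability that $Y_0,\ldots,Y_{k-1}$ include exactly $j$ records and that the last of these, whose value is $Y_{k-1}$, is at most $y$.

**Proposition 4** *If $\alpha>0$, then for all $1\le j\le k$ and all real $y$,*

$$\Theta_{j,k}(y)=\frac{\lambda^{j-1}|s(k,j)|}{\alpha^{j-1}(k-1)!}\int_0^{p(y)^\lambda}(1-t^{\alpha/\lambda})^{k-1}\,\mathrm dt. \tag{4}$$

*Proof* By (1), a hesitation turns the density $(1-t^a)^{n-1}$ into $(1-t^a)^n$. By (2), an improvement turns it into

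$$\int_t^1u^{a-1}(1-u^a)^{n-1}\,\mathrm du=\frac{\zeta}{n}\,(1-t^a)^n, \tag{5}$$

which is the same function multiplied by $\zeta/n$. The density of $T_0$ is $1$. Therefore, on the event that the improving steps among $1,\ldots,k-1$ form a given set $A$, the density of $T_{k-1}$ is

$$(1-t^a)^{k-1}\prod_{n\in A}\frac{\zeta}{n}. \tag{6}$$

There are $j$ records when $|A|=j-1$. The sum of $\prod_{n\in A}(\zeta/n)$ over these sets is the coefficient of $x^{j-1}$ in $\prod_{n=1}^{k-1}(1+\zeta x/n)$, which by (3) is $\zeta^{j-1}|s(k,j)|/(k-1)!$. Integrating over $0<t\le p(y)^\lambda$ gives (4). □

The condition $\alpha>0$ is implicit in [10], since (4) divides by $\alpha$. When $\alpha=0$, every iterate is a record, and Proposition 3 already gives the joint distribution.

Expression (6) describes the record times as well as their number, and the remaining facts about the count can be read from it. The independence assertions below also follow from [6, Sect. 2]. The distribution of the count is that of the number of types in Ewens' sampling theory [3].

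**Proposition 5** *Let $\alpha>0$. The events that step $n$ produces a record, for $1\le n\le k-1$, are independent and have probabilities $\zeta/(\zeta+n)$. They are jointly independent of $Y_{k-1}$. The first $k$ iterates include exactly $j$ records with probability*

$$\zeta^{j-1}|s(k,j)|\,\frac{\Gamma(1+\zeta)}{\Gamma(k+\zeta)}. \tag{7}$$

*Proof* Independence from $Y_{k-1}$ holds because (6) is a function of $t$ times a function of $A$. The set $A$ has probability $c\prod_{n\in A}(\zeta/n)$, where $c=\int_0^1(1-t^a)^{k-1}\mathrm dt$. These probabilities sum to one, so

$$c=\prod_{n=1}^{k-1}\frac n{\zeta+n}=\frac{(k-1)!\,\Gamma(1+\zeta)}{\Gamma(k+\zeta)}.$$

The probability of $A$ is thus a product with a factor $\zeta/(\zeta+n)$ for each $n\in A$ and a factor $n/(\zeta+n)$ for each other step. This proves the first assertion. Letting $y\to\infty$ in (4) gives (7). □

**Proposition 6** *If $\alpha>0$, the mean number of records among the first $k$ iterates is $\zeta(\psi(k+\zeta)-\psi(\zeta))$, where $\psi=\Gamma'/\Gamma$.*

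*Proof* By Proposition 5, the mean is $\sum_{n=0}^{k-1}\zeta/(\zeta+n)$, with the term $n=0$ counting $Y_0$. The sum telescopes because $1/x=\psi(x+1)-\psi(x)$. □

In [10], formula (7) serves as the likelihood for estimating $\zeta$. The estimate is then inserted, through $\lambda=\alpha\zeta$, into the following failure probability.

**Proposition 7** *Fix positive integers $j_1,\ldots,j_R$. Perform $R$ independent runs, ending run $r$ at its $j_r$th record. The probability that all of them miss the target region is*

$$\prod_{r=1}^R G(j_r,-\lambda\ln\epsilon).$$

*Proof* By continuity, choose $y$ with $p(y)=\epsilon$. Run $r$ misses the target when $T_{(j_r)}>\epsilon^\lambda$, which is almost surely equivalent to $Y_{(j_r)}>y$. Apply Proposition 3 and multiply over the runs. □

It matters here that the counts are fixed in advance. In a run of fixed length with $\alpha>0$, conditioning on the observed count leaves the failure probability unchanged, by Proposition 5.

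## 5 Comparison with earlier proofs

The proof in [10] also advances one step at a time. Both the substitution $t=p(y)^\lambda$ and the antiderivative in (5) occur within its calculation. However, it follows the CDF $\Theta_{j,k}$, so an improvement must be split according to whether the previous record lies above or below $y$. The two resulting integrals are recombined by integrating by parts and cancelling a boundary term. The Stirling recurrence then merges them with the hesitation term.

Following a density removes the split, the integration by parts and the cancellation. Fixing the set $A$ removes the recurrence. Each step then involves a single term, and the formula does not have to be known beforehand.

The other route starts from the sequence of Kerov and Tsilevich [4], in the form given by Najnudel and Pitman [6, Theorem 1.3]. When their parameter equals $\zeta$, the running minimum of that sequence has the law of $(p(Y_n)^\alpha)_{n\ge0}$. Formula (4) is not stated in [6], but after a rescaling like Proposition 1 it can be obtained in four steps:

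1. Replace each hesitation by an auxiliary uniform draw above the current minimum.
2. Show by induction that the first $k$ terms have joint density $\zeta^{J}m^{\zeta-1}$ on the unit cube, where $J$ is their record count and $m$ is their minimum.
3. Separate $J$ from $m$, using the independence of ranks and order statistics in an independent uniform sample.
4. Insert Rényi's law for the records of that sample, together with the law of its minimum.

This reduces the general case to the case of independent sampling, which needs its own proof. In Sect. 4, the one-dimensional identity (5) takes the place of all four steps, and independent sampling is an ordinary special case. For $\alpha=\lambda=1$, HASPLID has the law of the running minimum of independent draws from $\rho$. Proposition 5 then yields both Rényi's theorem [8] and the independence of the record count and the extreme value derived in [5].

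## 6 Conclusion

For a continuous range distribution and positive parameters, the joint law of the record count and the best value of HASPLID rests on one fact: at step $n$, improving and hesitating produce densities in the constant ratio $\zeta:n$. The Stirling numbers arise from multiplying these ratios.

The same fact shows that, for known parameters and a fixed run length, the record times carry no information about the best value reached. In such a run their use lies in estimating $\zeta$. A termination rule based on this estimate and on the run lengths may be worth investigating.

## References

1. Abramowitz, M., Stegun, I.: Handbook of Mathematical Functions. Dover, New York (1964)
2. Bulger, D.W., Wood, G.R.: Hesitant adaptive search for global optimisation. Math. Program. **81**, 89–102 (1998)
3. Ewens, W.J.: The sampling theory of selectively neutral alleles. Theor. Popul. Biol. **3**, 87–112 (1972)
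4. Kerov, S.V., Tsilevich, N.V.: Stick breaking process generated by virtual permutations with Ewens distribution. J. Math. Sci. **87**, 4082–4093 (1997)
5. Majumdar, S.N., Sabhapandit, S., Schehr, G.: Emergence of correlations between records and maximum in random time series. arXiv:2610.23217 (2026)
6. Najnudel, J., Pitman, J.: Feller coupling of cycles of permutations and Poisson spacings in inhomogeneous Bernoulli trials. Electron. Commun. Probab. **25**, no. 73, 1–11 (2020). Numbering as in arXiv:1907.09587
7. Rele, R., Zabinsky, Z., Pedrielli, G., Aravkin, A.: A stochastic record-value approach to global simulation optimization. arXiv:2407.13576 (2024)
8. Rényi, A.: Théorie des éléments saillants d'une suite d'observations. Ann. Fac. Sci. Univ. Clermont-Ferrand **8**, 7–13 (1962)
9. Wood, G.R., Zabinsky, Z.B., Kristinsdóttir, B.P.: Hesitant adaptive search: the distribution of the number of iterations to convergence. Math. Program. **89**, 479–486 (2001)
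10. Zabinsky, Z.B., Bulger, D., Khompatraporn, C.: Stopping and restarting strategy for stochastic sequential search in global optimization. J. Glob. Optim. **46**, 273–286 (2010)
11. Zabinsky, Z.B., Smith, R.L.: Pure adaptive search in global optimization. Math. Program. **53**, 323–338 (1992)
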